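\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Computing VaR and CVaR using Stochastic Approximation and Scrambled Nets: the Critical Step $n^{-3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scrambled nets beat the Monte Carlo rate for every square integrable integrand. We ask whether they can be used as safely in the averaged Robbins-Monro procedure of Bardou, Frikha and Pag\`es for Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR). The answer depends on the step $\gamma_n=\gamma_1n^{-\beta}$. If $\beta>3/4$, the VaR estimate has error $o(n^{-1/2})$, with no regularity of the loss function. If $\beta<3/4$, scrambled Sobol' points can be worse than independent ones by a power of $n$. More generally, for losses whose tail event has regularity $s\in[1/2,1)$, the recursion attains the rate $n^{-s}$ of the sorted quasi-Monte Carlo quantile when $\beta>s(2-s)$, and this threshold is sharp. For usual portfolios with $d\ge2$ risk factors, $s=\frac12+\frac1{2d}$. The CVaR procedure beats Monte Carlo for every $\beta\in(1/2,1)$, and when $s>1/2$ its leading bias is explicit and can be subtracted. The proofs rest on a Rosenthal inequality for scrambled nets, valid for arbitrary integrands.
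\end{abstract}

\section{Introduction}

The VaR of a portfolio is a quantile of its loss, and the CVaR is the mean loss beyond this quantile. Bardou, Frikha and Pag\`es \cite{BFP} compute both by stochastic approximation. A Robbins-Monro (RM) recursion searches for the VaR, and a companion procedure averages the Rockafellar-Uryasev function \cite{RU} along its path. With independent innovations and Ruppert-Polyak averaging \cite{PJ}, every step $\gamma_n=\gamma_1n^{-\beta}$ with $\frac12<\beta<1$ gives the same Central Limit Theorem, at the rate $\sqrt n$. Finer results for independent innovations can be found in \cite{BCG,CG}.

When the loss is expensive to evaluate, one would like to use low-discrepancy innovations instead. This is suggested at the end of \cite{BFP} and pursued in \cite{BFPq}. For the computation of an integral there is a safe way to make the substitution: Owen's scrambled nets have error $o(n^{-1/2})$ for every square integrable integrand \cite{O95,O97,O98}. In this article we ask whether the VaR-CVaR procedure inherits this guarantee. The difficulty is that a recursion depends on the order of the points, and that its field is here a discontinuous function of an iterate which is correlated with the next point.

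The study of RM procedures with low-discrepancy innovations goes back to Lapeyre, Pag\`es and Sab \cite{LPS}. Laruelle and Pag\`es \cite{LP} proved a general convergence theorem for averaging innovations, with VaR and CVaR among its applications. Fast rates are known for smooth fields with sinusoidal innovations \cite{LM}, and for smooth finite sums under random reshuffling \cite{GOP}. Both of these works have to deal with an error of order $\gamma_n$ which averaging alone does not remove. Such an error is negligible with respect to $n^{-1/2}$. For VaR and CVaR themselves, He and Wang \cite{HW} obtained quasi-Monte Carlo rates for the estimates computed by storing and sorting the sample. To our knowledge, no rate faster than $n^{-1/2}$ has been proved for the averaged recursive quantile of a multidimensional loss.

We find that the discontinuity of the field can create an error much larger than $\gamma_n$. Suppose that the tail event has regularity $s\in[\frac12,1)$, in a sense that makes scrambled nets estimate its probability at the rate $n^{-s}$. Every Borel event has regularity $\frac12$. We prove that the averaged iterate satisfies
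$$
\bar\xi_n-\mathrm{VaR}_\alpha=-\frac1{nf}\sum_{k=1}^n\big(\one_{\{L_k\le \mathrm{VaR}_\alpha\}}-\alpha\big)+O\big(n^{\varepsilon}\gamma_n^{1/(2-s)}\big)+o(n^{-s}),
$$
where the $L_k$ are the simulated losses and $f$ is the density of the loss at the VaR. We also prove that the exponent $1/(2-s)$ cannot be improved. So the critical value of $\beta$ is $s(2-s)$. For general losses it equals $3/4$, which happens to be the exponent used in the numerical tests of \cite{BFP}.

The mechanism is a resonance, which we describe informally for $s=\frac12$. The times at which the loss falls close to the VaR may form an arithmetic progression, say of period $\ell$. The other innovations may make the iterate oscillate with the same period and with amplitude $\gamma_n\sqrt\ell$. The algorithm then adjusts the iterate at one phase of the oscillation, whereas the Ces\`aro mean sees all the phases. This situation persists as long as $\gamma_n\sqrt\ell\le1/\ell$, which allows an error $\gamma_n^{2/3}$.

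To show that nothing worse can happen, we need all the moments of scrambled net sums, for indicator functions of arbitrary sets. We prove that these sums satisfy Rosenthal's inequality \cite{Ros}, as sums of independent variables do. The case of the second moment is Owen's variance bound, and moments of order less than two were treated by Owen and Rudolf \cite{OR}. We are not aware of an earlier statement for higher moments.

\bigskip
Section 2 describes the procedure and proves the moment inequality. Section 3 gives the rates of convergence of the VaR and CVaR estimates. In Section 4 we build the loss for which averaging fails. Section 5 adds importance sampling and discusses examples.

\medskip
\noindent{\bf Notations:} $\bullet$ $\|\cdot\|_p$ is the $L^p$ norm, on the probability space or on $[0,1)^d$.

\noindent$\bullet$ A \emph{time interval} $I$ is a finite set of consecutive positive integers, and $|I|$ is its cardinality.

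\noindent$\bullet$ $K$ is a finite deterministic constant which does not depend on time and may change from line to line. We write $u\asymp v$ if $u\le Kv$ and $v\le Ku$.

\section{The VaR-CVaR procedure and some background on scrambled nets}

\subsection{The procedure}

Write the loss as $L=\varphi(U)$, where $U$ is uniform on $[0,1)^d$ and $\varphi$ is a Borel function. Let $F$ be its distribution function. Fix $\alpha\in(0,1)$, let $\xi^*=\mathrm{VaR}_\alpha(L)$ and set
$$
v(\xi,y):=\xi+\frac{(y-\xi)_+}{1-\alpha}.
$$
When $L$ is integrable, $C^*:=\E[v(\xi^*,L)]$ is its $\mathrm{CVaR}_\alpha$. Given innovations $(U_k)_{k\ge1}$ and $L_k:=\varphi(U_k)$, we consider
\begin{equation}\label{algo}
\xi_k=\xi_{k-1}-\gamma_k\big(\one_{\{L_k\le\xi_{k-1}\}}-\alpha\big),\qquad
\bar\xi_n=\frac1n\sum_{k=1}^n\xi_{k-1},\qquad
C_n=\frac1n\sum_{k=1}^nv(\xi_{k-1},L_k).
\end{equation}
These are the VaR recursion of \cite{BFP}, with the factor $1/(1-\alpha)$ included in the step, its Ces\`aro mean, and the companion procedure with step $1/n$. Throughout the paper we assume that
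\begin{gather}
\gamma_k=\gamma_1k^{-\beta}\ \mbox{ with }\ \gamma_1>0,\ \ \tfrac12<\beta<1,\ \mbox{ and $\xi_0$ is deterministic,}\tag{A1}\\
F\mbox{ is continuous and }\ |F(\xi^*+x)-\alpha-fx|\le Kx^2\ \mbox{ for some }f>0.\tag{A2}
\end{gather}
The bound in (A2) holds for all $x$ as soon as it holds near $0$, for instance if $L$ has a positive Lipschitz density near $\xi^*$. It concerns the law of the loss and asks for no regularity of $\varphi$. We set $\bar\gamma_n:=\frac1n\sum_{k\le n}\gamma_k\asymp n^{-\beta}$.

\subsection{Scrambled sequences}

Fix a base $b\ge2$. For $\br\in\{0,1,\dots\}^d$, a \emph{box of shape $\br$} is a product of $b$-adic intervals of lengths $b^{-r_1},\dots,b^{-r_d}$. Its volume is $b^{-|\br|}$, where $|\br|=\sum_ir_i$. A $(t,m,d)$-net is a family of $b^m$ points with exactly $b^t$ points in every box of volume $b^{t-m}$. A sequence $(a_k)_{k\ge1}$ is a $(t,d)$-sequence if $(a_k)_{jb^m<k\le(j+1)b^m}$ is such a net for all $j\ge0$ and $m\ge t$. The sequences of Sobol', Faure and Niederreiter are examples \cite{Nie}.

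Owen's scrambling attaches an independent uniform permutation of $\{0,\dots,b-1\}$ to each coordinate $i$ and each finite word in these digits. The $r$-th digit of $U_k^i$ is the image of the $r$-th digit of $a_k^i$ by the permutation attached to $i$ and to the first $r-1$ digits of $a_k^i$. Each $U_k$ is uniform on $[0,1)^d$, and the net property is $a.s.$ preserved \cite{O95}. \emph{From now on, $(U_k)_{k\ge1}$ is a scrambled $(t,d)$-sequence.}

Let $E^i_r$ be the operator which averages a function in its $i$-th variable over the $b$-adic intervals of length $b^{-r}$. Set
$$
E_\br:=E^1_{r_1}\cdots E^d_{r_d},\qquad e_m(g):=\min_{|\br|=m}\|g-E_\br g\|_2 .
$$
For every $g\in L^2$, we have $e_m(g)\le\|g\|_2$ and $e_m(g)\to0$. For $s\in[\frac12,1)$, we say that the loss has \emph{regularity $s$} if
\begin{equation}
e_m\big(\one_{\{\varphi\le\xi^*\}}\big)\le K\,b^{-m(s-1/2)},\qquad m\ge0.\tag{$R_s$}
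\end{equation}
This condition involves a single level set, and $(R_{1/2})$ always holds. We will see in Section 5 that usual portfolios satisfy it with $s=\frac12+\frac1{2d}$.

\subsection{A Rosenthal inequality}

\begin{thm}[Moments of scrambled net sums]\label{ros}
Let $U_1,\dots,U_N$ be a scrambled $(t,m,d)$-net in base $b$, with $N=b^m$, and let $p\ge2$. There is a constant $K=K(p,b,d,t)$ such that, for every $g\in L^p$,
$$
\Big\|\sum_{k=1}^Ng(U_k)-N\int g\Big\|_p\le K\big(N^{1/2}\|g\|_2+N^{1/p}\|g\|_p\big).
$$
\end{thm}

\begin{proof}[\bf Proof.]
We use the multiparameter form of Burkholder's inequality. Consider a product of $d$ probability spaces, each with a filtration that generates its $\sigma$-field. Let $D^i_0,D^i_1,\dots$ be the martingale difference operators acting on the $i$-th factor, $D^i_0$ being the expectation. Then, for $1<p<\infty$,
\begin{equation}\label{burk}
\|Y\|_p\asymp\Big\|\Big(\sum_{j_1,\dots,j_d}\big|D^1_{j_1}\cdots D^d_{j_d}Y\big|^2\Big)^{1/2}\Big\|_p,
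\end{equation}
with constants depending only on $p$ and $d$. Indeed, for any choice of signs, $\sum_j\pm D^i_j$ is an involution whose norm on $L^p$ is bounded in terms of $p$ \cite{Bur}. One composes these $d$ operators, averages over the signs, and applies Khintchine's inequality in each of the $d$ families of signs.

\smallskip
\noindent{\sl Step 1: the square function of $g$.} Set $\Delta^i_0=E^i_0$ and $\Delta^i_r=E^i_r-E^i_{r-1}$ for $r\ge1$. Let $g_\br=\Delta^1_{r_1}\cdots\Delta^d_{r_d}g$ and $Q=\sum_\br g_\br^2$. Orthogonality and \eqref{burk} on $[0,1)^d$ give
\begin{equation}\label{Q}
\|Q\|_1=\|g\|_2^2,\qquad\|Q\|_{p/2}\le K\|g\|_p^2 .
\end{equation}

\smallskip
\noindent{\sl Step 2: the square function of the sum.} Let $S(g)=\sum_kg(U_k)-N\int g$. In each coordinate, reveal the permutations one at a time, in order of increasing word length. We index the corresponding difference operators by the words, and the initial expectation by a symbol $\partial$.

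Suppose that the permutations attached to exactly $r$ prefixes of $a_k^i$, the empty one included, have been revealed. Then the first $r$ digits of $U_k^i$ are known and the others are still independent and uniform. Hence $D^i_\partial[g(U_k)]=(\Delta^i_0g)(U_k)$ and, for a word $w$ of length $r-1$,
$$
D^i_w[g(U_k)]=\one_{\{w\text{ is a prefix of }a_k^i\}}\,(\Delta^i_rg)(U_k).
$$
So each $d$-tuple $\bv$ of indices determines a shape $\br$ and a box $B_\bv$ of shape $((r_i-1)_+)_{i\le d}$, and
$$
D_\bv S(g)=\sum_{k:\,a_k\in B_\bv}g_\br(U_k)\quad\mbox{if }\br\ne0,\qquad D_\bv S(g)=0\quad\mbox{if }\br=0.
$$
For a given $\br$, the boxes $B_\bv$ form a partition of $[0,1)^d$.

If $0<|\br|\le m-t$, this sum vanishes. Indeed, the sub-boxes of shape $\br$ of $B_\bv$ contain equal numbers of points. Scrambling maps them bijectively to the sub-boxes of a box of the same shape as $B_\bv$. The function $g_\br$ is constant on each of those sub-boxes and has zero integral on their union.

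If $|\br|>m-t$, the volume of $B_\bv$ is at most $b^{t+d-m}$, so $B_\bv$ contains at most $b^{t+d}$ points. By the Cauchy-Schwarz inequality, we conclude that $\sum_\bv|D_\bv S(g)|^2\le b^{t+d}\sum_kQ(U_k)$. Then \eqref{burk} yields
\begin{equation}\label{rec}
\|S(g)\|_p^2\le K\Big\|\sum_{k=1}^NQ(U_k)\Big\|_{p/2}\le K\big(N\|Q\|_1+\|S(Q)\|_{p/2}\big).
\end{equation}

\smallskip
\noindent{\sl Step 3: induction on $p$.} For $p=2$, the first inequality in \eqref{rec} gives $\|S(g)\|_2\le KN^{1/2}\|g\|_2$. Since $\|S(g)\|_1\le2N\|g\|_1$, the Riesz-Thorin Theorem gives, as in \cite{OR}, $\|S(g)\|_q\le KN^{1/q}\|g\|_q$ for $1\le q\le2$. Now let $q=p/2$. We claim that
$$
\|S(Q)\|_q\le K\big(N\|Q\|_1+N^{1/q}\|Q\|_q\big).
$$
We have just proved this for $q\le2$. For $q>2$ it follows from the theorem with exponent $q$, because H\"older's inequality for the measure $N\,du$ gives $N^{1/2}\|Q\|_2\le N\|Q\|_1+N^{1/q}\|Q\|_q$. Together with \eqref{Q} and \eqref{rec}, the claim proves the theorem for $p\in[2,4]$, then for $p\in(4,8]$, and so on.
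\end{proof}

A time interval $I$ is a disjoint union of blocks $(jb^m,(j+1)b^m]$, with at most $2b$ blocks of each length. A block with $m\ge t$ integrates $E_\br g$ exactly when $|\br|=m-t$, so we may apply Theorem \ref{ros} to $g-E_\br g$. We bound the shorter blocks by the triangle inequality, and obtain
\begin{equation}\label{int}
\Big\|\sum_{k\in I}\Big(g(U_k)-\int g\Big)\Big\|_p\le K\sum_{m:\,b^m\le|I|}b^{m/2}e_m(g)+K|I|^{1/p}\|g\|_p .
\end{equation}
When $p=2$, the same argument shows that the last term can be omitted.

\subsection{Local discrepancy of the simulated losses}

For $x\in\mathbb R$, set
$$
G_k(x):=\one_{\{L_k\le\xi^*+x\}}-\alpha,\qquad\bar G(x):=F(\xi^*+x)-\alpha,\qquad h_k(x):=G_k(x)-G_k(0)-\bar G(x).
$$
The error $z_k:=\xi_k-\xi^*$ satisfies $z_k=z_{k-1}-\gamma_kG_k(z_{k-1})$. Let $\Lambda_n$ be the smallest number in $[1,\infty)$ such that, for all time intervals $I\subset[1,n]$ and all $x,x'\in\mathbb R$,
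\begin{align}
\Big|\sum_{k\in I}G_k(0)\Big|&\le\Lambda_n|I|^{1-s},\label{D1}\\
\Big|\sum_{k\in I}\big(h_k(x')-h_k(x)\big)\Big|&\le\Lambda_n\Big(1+\sqrt{|I|\,|\bar G(x')-\bar G(x)|}\Big).\label{D2}
\end{align}
In particular, for $x\le x'$,
\begin{equation}\label{D3}
\sum_{k\in I}\big(G_k(x')-G_k(x)\big)\le2\Lambda_n\big(1+|I|(\bar G(x')-\bar G(x))\big).
\end{equation}

\begin{prop}\label{disc}
Under $(R_s)$, $\|\Lambda_n\|_p=O(n^\varepsilon)$ for all $p<\infty$ and $\varepsilon>0$.
\end{prop}

\begin{proof}[\bf Proof.]
Let $p\ge1/(1-s)$. By \eqref{int} and $(R_s)$, $\|\sum_{k\in I}G_k(0)\|_p\le K|I|^{1-s}$. If $J$ is a real interval and $\mu=\PP(L\in J)$, then \eqref{int} also gives
\begin{equation}\label{strip}
\Big\|\sum_{k\in I}\big(\one_{\{L_k\in J\}}-\mu\big)\Big\|_p\le Kn^{1/p}\big(1+\sqrt{|I|\mu}\big).
\end{equation}
Since $F$ is continuous, we can cut the line into $n$ intervals of probability $1/n$. Any $J$ lies between two unions of consecutive such intervals, whose probabilities differ by at most $2/n$. Up to a constant factor, $\Lambda_n$ is therefore bounded by a maximum of $O(n^4)$ variables with $L^p$ norms $O(n^{1/p})$. Thus $\|\Lambda_n\|_p\le Kn^{5/p}$. As $p$ can be taken arbitrarily large, the result follows.
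\end{proof}

By the Borel-Cantelli Lemma, we also have $\Lambda_n=O(n^\varepsilon)$ $a.s.$ for every $\varepsilon>0$.

\section{Rates of convergence}

The bounds \eqref{D1} and \eqref{D2} hold simultaneously for all levels, including levels chosen by the algorithm. This allows us to argue path by path.

\subsection{A deterministic confinement lemma}

\begin{lem}\label{conf}
Let $z_k=z_{k-1}-\gamma_kG_k(z_{k-1})$, where the $G_k$ are arbitrary nondecreasing functions. Let $c,x_0>0$, $0\le x_*\le x_0$ and $D\ge\Theta\ge1$. Call a time interval $T$ \emph{confining} if $|G_i|\le\Theta$ for $i\in T$ and
$$
\pm\sum_{i\in I}G_i(\pm x)\ge cx|I|-D\qquad\mbox{for all time intervals }I\subset T\mbox{ and all }x\in[x_*,x_0].
$$
\begin{itemize}
\item[(i)] Let $m=\lfloor k/2\rfloor$. If $(m,k]$ is confining and $|z_m|\le\frac12cx_0\gamma_1k^{1-\beta}$, then
$$|z_k|\le x_*+K\big(D\gamma_k+k^{\beta-1}|z_m|\big).$$
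\item[(ii)] If $[1,n]$ is confining, then $|z_k|\le K\Theta^{1/(1-\beta)}(x_*+D\gamma_k)$ for $1\le k\le n$.
\end{itemize}
The constant $K$ depends only on $\beta,\gamma_1,c,x_0$ and, in (ii), on $|z_0|$.
\end{lem}

\begin{proof}[\bf Proof.]
Let $(m,k]$ be any confining interval, let $\Gamma=\sum_{m<i\le k}\gamma_i$ and let $x\in[x_*,x_0]$. The steps decrease, so Abel summation gives
$$
\sum_{j<i\le k}\gamma_i\big(G_i(x)-cx\big)\ge-D\gamma_{j+1},\qquad m\le j\le k.
$$
If $z_{i-1}>x$ for all $i\in(m,k]$, monotonicity gives $z_k\le z_m-cx\Gamma+D\gamma_{m+1}$. Otherwise, let $j$ be the last $i\in(m,k]$ with $z_{i-1}\le x$. Then $z_j\le x+\Theta\gamma_j$ and $z_k\le z_j+D\gamma_{j+1}$. The same argument applies to $-z$, hence
\begin{equation}\label{bar}
|z_k|\le\max\big(x,\ |z_m|-cx\Gamma\big)+2D\gamma_{m+1}.
\end{equation}

(i) Here $\Gamma\ge\frac12\gamma_1k^{1-\beta}$ and $\gamma_{m+1}\le2\gamma_k$. Apply \eqref{bar} with $x=\max(x_*,|z_m|/(c\Gamma))\le x_0$.

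(ii) For $k\le\lceil D\rceil$ we have $|z_k|\le|z_0|+\Theta\sum_{i\le k}\gamma_i\le K\Theta D^{1-\beta}$. By \eqref{bar} with $m=\lceil D\rceil$ and $x=x_0$, this bound extends to all $k\le n$. For any constant $\kappa\ge2$, it gives the result in the range $k\le\kappa\Theta^{1/(1-\beta)}D$. If $\kappa$ is large enough, it also shows that (i) applies beyond this range and yields
$$
|z_k|\le x_*+KD\gamma_k+\tfrac16|z_{\lfloor k/2\rfloor}|.
$$
Since $\gamma_{\lfloor k/2\rfloor}\le3\gamma_k$, we conclude by induction.
\end{proof}

\subsection{The VaR procedure}

Let $\hat\xi_n$ be the empirical $\alpha$-quantile of $L_1,\dots,L_n$, obtained by sorting.

\begin{thm}[Convergence rate of the averaged VaR procedure]\label{var}
Assume (A1), (A2) and $(R_s)$ for some $s\in[\frac12,1)$. For all $p<\infty$ and $\varepsilon>0$, we have $\|\xi_n-\xi^*\|_p=O(n^{-\beta s+\varepsilon})$ and
\begin{equation}\label{bah}
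\bar\xi_n-\xi^*=-\frac1{nf}\sum_{k=1}^nG_k(0)+R_n,\qquad
\|R_n\|_p\le Kn^{\varepsilon}\Big(n^{-\frac{\beta}{2-s}}+n^{-s-(1-\beta)(1-s)}\Big).
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] If $\beta>s(2-s)$, then $\|\bar\xi_n-\xi^*\|_2=O(n^{-s})$.
\item[(b)] If $\beta>3/4$, then $\|\bar\xi_n-\xi^*\|_2=o(n^{-1/2})$ for every Borel loss satisfying (A2).
\item[(c)] If $\beta>s(2-s)$, then $n^s(\bar\xi_n-\hat\xi_n)\to0$ $a.s.$
\end{itemize}
\end{thm}

\begin{proof}[\bf Proof.]
Fix $n$, and write $X\lesssim Y$ for $X\le K\Lambda_n^KY$. By Proposition \ref{disc}, when $Y$ is deterministic such a bound gives $\|X\|_p\le Kn^\varepsilon Y$. Set $H_k:=G_k(z_{k-1})$.

\smallskip
\noindent{\sl Step 1: size of the iterates.} By (A2), there is $x_0>0$ such that $\frac12fx\le\pm\bar G(\pm x)\le2fx$ on $[0,x_0]$. For $0<x\le x_0$ and $|I|=\ell$, we use \eqref{D1}, \eqref{D2} and then Young's inequality to get
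\begin{equation}\label{drift}
\begin{aligned}
\pm\sum_{i\in I}G_i(\pm x)&\ge\tfrac12fx\ell-\Lambda_n\big(\ell^{1-s}+1+\sqrt{2fx\ell}\big)\\
&\ge\tfrac14fx\ell-K\Lambda_n^2\,x^{-(1-s)/s}.
\end{aligned}
\end{equation}
Taking $|I|=1$ in \eqref{D1} and \eqref{D2} also shows that $|G_i|\le4\Lambda_n$. For $k\le n$ with $\gamma_k^s\le x_0$, we apply Lemma \ref{conf}(ii) with $x_*=\gamma_k^s$, $\Theta=4\Lambda_n$ and $D=K\Lambda_n^2\gamma_k^{s-1}$. Only finitely many $k$ are left, so
\begin{equation}\label{size}
|z_k|\lesssim\gamma_k^s,\qquad1\le k\le n.
\end{equation}
This proves the first assertion.

\smallskip
\noindent{\sl Step 2: oscillation of the iterates.} Let $N<n$ be a power of $2$. Set $N'=\min(2N,n)$, $T=(N,N']$, $\gamma=\gamma_N$ and $\delta=\max_{N\le k\le N'}|z_k|\lesssim\gamma^s$. For $k\in T$, monotonicity gives $|H_k-G_k(0)|\le G_k(\delta)-G_k(-\delta)$. If $I\subset T$ and $1\le|I|\le\ell\le1/\gamma$, then \eqref{D1} and \eqref{D3} give
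$$
\Big|\sum_{k\in I}H_k\Big|\lesssim\ell^{1-s}+1+\ell\gamma^s\le3\ell^{1-s}.
$$
By Abel summation, $|z_k-z_{k'}|\lesssim\gamma\ell^{1-s}$ whenever $k,k'\in[N,N']$ and $|k-k'|\le\ell$. For $\ell>1/\gamma$ the same bound follows from \eqref{size}. Finally, (A2) and $\delta^2\lesssim\gamma$ yield, for every $\ell\ge1$,
\begin{equation}\label{osc}
|\bar G(z_k)-\bar G(z_{k'})|\lesssim\gamma\ell^{1-s},\qquad k,k'\in[N,N'],\quad|k-k'|\le\ell .
\end{equation}

\smallskip
\noindent{\sl Step 3: chaining over time scales.} We claim that
\begin{equation}\label{chain}
\Big|\sum_{k\in T}h_k(z_{k-1})\Big|\lesssim N^{1-\beta/(2-s)}.
\end{equation}
The idea is to freeze the path on longer and longer blocks, as in the construction of nonlinear Young integrals (see \cite{CaG}). Let $\ell_0\in[1,N]$ be a power of $2$ with $\ell_0\asymp N^{\beta/(2-s)}$, so that $\gamma\ell_0^{2-s}\asymp1$. For $\ell=\ell_0,2\ell_0,\dots,N$, cut $T$ into at most $N/\ell$ consecutive blocks of length $\ell$, the last one being possibly shorter. For a block $I$, set $x_I=z_{\min I-1}$.

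Let $I$ be a block at scale $\ell_0$, and let $x^-$ and $x^+$ be the extreme values of $z_{k-1}$ for $k\in I$. By \eqref{osc}, $\ell_0(\bar G(x^+)-\bar G(x^-))\lesssim1$. Hence, by monotonicity and \eqref{D3},
$$
\sum_{k\in I}|h_k(z_{k-1})-h_k(x_I)|\le\sum_{k\in I}\big(G_k(x^+)-G_k(x^-)\big)+\ell_0\big(\bar G(x^+)-\bar G(x^-)\big)\lesssim1 .
$$
Now let $I$ be a block at scale $\ell<N$, contained in the block $I'$ at scale $2\ell$. By \eqref{D2} and \eqref{osc},
$$
\Big|\sum_{k\in I}\big(h_k(x_I)-h_k(x_{I'})\big)\Big|\lesssim1+\sqrt{\gamma\ell^{2-s}}\le K(\ell/\ell_0)^{1-s/2}.
$$
At scale $\ell=N$, this bound remains true with $0$ in place of $x_{I'}$, because $|\bar G(z_N)|\lesssim\gamma^s\le K\gamma N^{1-s}$. Since $h_k(0)=0$, adding up all these terms gives
$$
\Big|\sum_{k\in T}h_k(z_{k-1})\Big|\lesssim\frac N{\ell_0}+\sum_{\ell}\frac N\ell\Big(\frac\ell{\ell_0}\Big)^{1-s/2}\le K\frac N{\ell_0},
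$$
which is \eqref{chain}.

\smallskip
\noindent{\sl Step 4: averaging.} By the definition of $h_k$,
$$
f\sum_{k=1}^nz_{k-1}+\sum_{k=1}^nG_k(0)=\sum_{k=1}^nH_k-\sum_{k=1}^nh_k(z_{k-1})-\sum_{k=1}^n\big(\bar G(z_{k-1})-fz_{k-1}\big).
$$
The left-hand side is $nfR_n$. Since $H_k=(z_{k-1}-z_k)/\gamma_k$, Abel summation and \eqref{size} show that the first sum on the right has modulus $\lesssim n^{\beta(1-s)}$. Summing \eqref{chain} over $N$, the second has modulus $\lesssim n^{1-\beta/(2-s)}$. By (A2) and \eqref{size}, the third has modulus $\lesssim n^{1-\beta}$, which is smaller. As $\beta(1-s)-1=-s-(1-\beta)(1-s)$, this proves \eqref{bah}.

\smallskip
\noindent{\sl Step 5: consequences.} If $\beta>s(2-s)$, then $n^sR_n\to0$ in $L^2$ and $a.s.$ By \eqref{int} with $p=2$, the norm $\|\sum_{k\le n}G_k(0)\|_2$ is $O(n^{1-s})$. It is also $o(n^{1/2})$, since $e_m\to0$. This gives (a), and (b) on taking $s=\frac12$.

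For (c), let $\hat z=\hat\xi_n-\xi^*$. It is the first point at which $x\mapsto\sum_{k\le n}G_k(x)$ is nonnegative. By \eqref{drift} with $I=[1,n]$, $\hat z=O(n^{-s+\varepsilon})$ $a.s.$ By \eqref{D2} and the continuity of $F$, the jumps of this function are at most $\Lambda_n$, so $0\le\sum_{k\le n}G_k(\hat z)\le\Lambda_n$. Applying \eqref{D2} to $0$ and $\hat z$, and then (A2), we get the Bahadur representation
$$
\hat z=-\frac1{nf}\sum_{k=1}^nG_k(0)+O\big(n^{-(1+s)/2+\varepsilon}\big)\quad a.s.
$$
Since $(1+s)/2>s$, comparison with \eqref{bah} completes the proof.
\end{proof}

\subsection{The CVaR procedure}

The companion procedure has no critical exponent in $(\frac12,1)$. It has instead a bias which does not depend on the loss.

\begin{thm}[Convergence rate of the CVaR procedure]\label{cvar}
Under the assumptions of Theorem \ref{var}, for all $p<\infty$ and $\varepsilon>0$,
$$
C_n=\frac1n\sum_{k=1}^nv(\xi^*,L_k)+\frac\alpha2\,\bar\gamma_n+R_n',\qquad\|R'_n\|_p\le K\big(n^{-1}+n^{-2\beta s+\varepsilon}\big).
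$$
In particular, if $L\in L^2$, then $\|C_n-C^*\|_2=o(n^{-1/2})$ for every $\beta\in(\frac12,1)$.
\end{thm}

\begin{proof}[\bf Proof.]
Distinguishing the positions of $L_k$ with respect to $\xi_{k-1}$ and $\xi^*$, one checks that
$$
(1-\alpha)\big(v(\xi_{k-1},L_k)-v(\xi^*,L_k)\big)=H_kz_{k-1}-\rho_k,\qquad\rho_k:=|L_k-\xi^*|\,|H_k-G_k(0)| .
$$
Squaring the recursion, as in the regret analysis of \cite{Zin}, gives
$$
H_kz_{k-1}=\frac{z_{k-1}^2-z_k^2}{2\gamma_k}+\frac{\gamma_k}2H_k^2 .
$$
Since $H_k\in\{-\alpha,1-\alpha\}$, we have $H_k^2=\alpha(1-\alpha)+(1-2\alpha)H_k$. Therefore
$$
(1-\alpha)nR_n'=\sum_{k=1}^n\frac{z_{k-1}^2-z_k^2}{2\gamma_k}+\frac{1-2\alpha}2(z_0-z_n)-\sum_{k=1}^n\rho_k .
$$
The increments of $1/\gamma_k$ are bounded. By Abel summation, the first two terms are thus at most $K(1+nz_n^2+\sum_{k<n}z_k^2)$ in modulus. Recall that $\|z_k^2\|_p\le Kk^{-2\beta s+\varepsilon/2}$.

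For the last term, let $\delta=\max_{N\le k\le2N}|z_k|$. For $k\in(N,2N]$ we have $\rho_k\le\delta\,(G_k(\delta)-G_k(-\delta))$. Then \eqref{D3} and \eqref{size}, used with horizon $2N$, give
$$
\sum_{N<k\le2N}\rho_k\le K\Lambda_{2N}^K\,N^{1-2\beta s}.
$$
We take $L^p$ norms and sum over the powers of $2$. Altogether, $n\|R'_n\|_p\le K(1+n^{1-2\beta s+\varepsilon})$. The last assertion follows with $s=\frac12$, by applying \eqref{int} with $p=2$ to $v(\xi^*,\varphi)$.
\end{proof}

\noindent{\bf Remark:} When $s>\frac12$, the remainder $R'_n$ is negligible with respect to $\bar\gamma_n$. One should then use the corrected estimate $\widetilde C_n:=C_n-\frac\alpha2\bar\gamma_n$, which requires no further simulation.

\section{Failure of averaging below the critical exponent}

In this section $b=2$, and the first coordinate of $(a_k)$ is the van der Corput sequence: if $k-1=\sum_ic_i2^i$ in binary, then $a_k^1=\sum_ic_i2^{-i-1}$. This is the case for the Sobol' sequence in its natural order, in any dimension. Let $V_k$ be the first coordinate of $U_k$. By construction, $a.s.$,
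\begin{equation}\label{per}
\mbox{the times $k$ at which $V_k$ visits a dyadic interval of length $2^{-r}$ form one class modulo $2^r$.}
\end{equation}

\begin{thm}[Sharpness of the critical exponent]\label{low}
Let $\alpha\in(0,1)$ and $s\in[\frac12,1)$. There is a bounded loss satisfying (A2) and $(R_s)$, with density equal to $1$ near $\xi^*$, which has the following property. For every choice of $\beta,\gamma_1,\xi_0$ in (A1), there are deterministic sequences $n_j\to\infty$ and
$$
\sigma_j\asymp n_j^{-\beta/(2-s)}(\log n_j)^{-1/2}
$$
such that $(\bar\xi_{n_j}-\xi^*)/\sigma_j$ converges in distribution to $\mathcal N(0,1)$.

In particular, if $\beta<s(2-s)$, then $n_j^{s+\eta}|\bar\xi_{n_j}-\xi^*|\to\infty$ in probability for some $\eta>0$.
\end{thm}

\begin{proof}[\bf Proof.]
{\sl Step 1: the loss.} Let $x_0=\min(\alpha,1-\alpha)/10$. Starting from a large integer $r_1$, set $\ell_j=2^{r_j}$ and $r_{j+1}=\ell_j^4$. Let $\lambda_j$ be the largest power of $2$ not exceeding $\ell_j^{1-2s}/r_j$. We take $r_1$ so large that $2\lambda_1<x_0$ and $M_j:=\lambda_j\ell_j/2\ge1$ for all $j$.

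The intervals $J_j=[\lambda_j,2\lambda_j)$ are disjoint, and $J_j$ consists of $M_j$ dyadic intervals of length $2/\ell_j$. Let $A_j$ be the union of their left halves. Set $J_0=(\frac13-x_0,\frac13+x_0)$ and
$$
A:=\bigcup_{j\ge1}A_j\ \cup\ \big(\tfrac13-x_0,\tfrac13\big]\ \cup\ A' .
$$
Here $A'$ is a union of at most two intervals of $[x_0,1)\setminus J_0$, chosen so that $A$ has measure $\alpha$. Define
$$
\varphi(u):=\begin{cases}u_1-\frac13&\mbox{if }u_1\in J_0,\\-1-u_1&\mbox{if }u_1\in A\setminus J_0,\\1+u_1&\mbox{otherwise.}\end{cases}
$$
Then $F$ is continuous, $\xi^*=0$, and $F(x)=\alpha+x$ for $|x|\le x_0$.

To check $(R_s)$, we use the shape $(m,0,\dots,0)$. The sets $A_j$ with $r_j\le m$ are unions of dyadic intervals of length $2^{-m}$. The other $A_j$ have total measure at most $2^{-m(2s-1)}$. The rest of $A$ has at most six endpoints. Hence $e_m(\one_{\{\varphi\le0\}})^2\le K2^{-m(2s-1)}$.

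\smallskip
\noindent{\sl Step 2: isolating one scale.} Fix a large $j$, and drop this index from $r_j,\ell_j,M_j$. Set
$$
n=n_j:=\lceil\ell^{(2-s)/\beta}\rceil,\qquad n':=\lceil nr^{-1/4}\rceil,\qquad\chi:=\one_{A_j}-\tfrac12\one_{J_j}.
$$
Then $n\le\ell^3$, $\ell=o(n')$, $\log n\asymp r$ and $M\asymp\ell^{2-2s}/r$. We claim that, for $|x|\le x_0$ and every time interval $I\subset[1,n]$,
\begin{equation}\label{one}
\Big|\sum_{k\in I}\big(\one_{\{L_k\le x\}}-\alpha-\chi(V_k)\big)-x|I|\Big|\le D_0:=Kr^2 .
\end{equation}
Indeed, the function $\one_{\{\varphi\le x\}}-\chi$ of the variable $u_1$ has integral $\alpha+x$. It is the sum of the indicator of $\bigcup_{i>j}A_i$ and of at most $K\ell_{j-1}\le Kr$ indicators of intervals, with coefficients in $[0,1]$. Cut $I$ into $O(\log n)$ dyadic blocks. By \eqref{per}, each interval contributes an error of at most $2$ on each block. Finally, $\bigcup_{i>j}A_i$ lies in the dyadic interval $[0,2\lambda_{j+1})$, whose length is at most $2\ell^{-4}\le1/n$. It is visited at most once up to time $n$. This proves \eqref{one}. Note that $D_0=o(\sqrt M)$.

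\smallskip
\noindent{\sl Step 3: the periodic oscillation.} Let $B$ be the dyadic interval of length $1/\ell$ containing $\frac13$, and let $\tau\in[1,\ell]$ be the first time at which $V_k\in B$. The endpoints of $B$ are at distance at least $1/(3\ell)$ from $\frac13$. Define $(P_k)_{k\ge0}$ by $P_k-P_{k-1}=\chi(V_k)$ and $P_{\tau-1}=0$. By \eqref{per}, this sequence is $\ell$-periodic. Thus, for every $k\ge1$,
\begin{equation}\label{alt}
P_{k-1}=0\quad\mbox{if }V_k\in B,\qquad\qquad|L_k|\ge\frac1{3\ell}\quad\mbox{if }V_k\notin B .
\end{equation}

The $M$ dyadic intervals which form $J_j$ are visited during $[\tau,\tau+\ell/2)$ at times $\tau_1<\dots<\tau_M$. Each is visited again at time $\tau_i+\ell/2$, in its other half. Let $\epsilon_i=2\chi(V_{\tau_i})\in\{-1,1\}$. The permutations attached to words of length less than $r-1$, together with the one that chooses between $B$ and its sibling, determine $\tau$ and the $\tau_i$. Given them, the $\epsilon_i$ are decided by $M$ other, distinct permutations. So the $\epsilon_i$ are independent uniform signs. Moreover,
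$$
P_k=\frac12\sum_{i=1}^M\epsilon_i\one_{\{\tau_i\le k<\tau_i+\ell/2\}},\qquad\tau\le k<\tau+\ell .
$$
The mean $\bar P$ of this sequence over a period and its maximal modulus $P^*$ therefore satisfy
\begin{equation}\label{P}
\bar P=\frac14\sum_{i=1}^M\epsilon_i,\qquad P^*\le\max_{i\le M}|\epsilon_1+\dots+\epsilon_i|=O_\PP(\sqrt M).
\end{equation}
Since $\ell\gamma_{n'}\sqrt M\asymp r^{\beta/4-1/2}\to0$, the event $\Omega_j:=\{\gamma_{n'}P^*<1/(3\ell)\}$ has probability tending to $1$.

By \eqref{one}, Lemma \ref{conf}(ii) applies to $(\xi_k)$ with $c=\Theta=1$, $x_*=0$ and $D=D_0+2P^*$. This gives
\begin{equation}\label{amp}
|\xi_k|\le K(P^*+D_0)\gamma_k,\qquad1\le k\le n .
\end{equation}

\smallskip
\noindent{\sl Step 4: the iterate follows the oscillation.} Set $y_k=\xi_k+\gamma_{k+1}P_k$. Then $y_k=y_{k-1}-\gamma_k\widetilde G_k(y_{k-1})$, with the nondecreasing functions
$$
\widetilde G_k(y):=\one_{\{L_k+\gamma_kP_{k-1}\le y\}}-\alpha-\chi(V_k)+\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)P_k .
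$$
The last term is at most $P^*/k$ in modulus.

Work on $\Omega_j$ and let $k>n'$. By \eqref{alt}, $L_k+\gamma_kP_{k-1}$ has the same sign as $L_k$ and modulus at most $2|L_k|$. Hence, for $x\ge0$,
$$
\one_{\{L_k+\gamma_kP_{k-1}\le x\}}\ge\one_{\{L_k\le x/2\}},\qquad
\one_{\{L_k+\gamma_kP_{k-1}\le-x\}}\le\one_{\{L_k\le-x/2\}}.
$$
Now let $2n'\le k\le n$ and $m=\lfloor k/2\rfloor$. For $I\subset(m,k]$ and $4P^*/m\le x\le x_0$, we deduce from \eqref{one} that
$$
\pm\sum_{i\in I}\widetilde G_i(\pm x)\ge\frac x2|I|-D_0-\frac{P^*}m|I|\ge\frac x4|I|-D_0 .
$$
We have $P^*/m\le\ell/n'\to0$, and by \eqref{amp}, $|y_m|\le K(P^*+D_0)\gamma_m$, which tends to $0$ uniformly on $\Omega_j$. So for large $j$, Lemma \ref{conf}(i) applies to $(y_k)$ with $\Theta=3$ and $x_*=4P^*/m$. It yields
\begin{equation}\label{lock}
|y_k|\le K\Big(\frac{P^*}k+D_0\gamma_k\Big),\qquad2n'\le k\le n .
\end{equation}

\smallskip
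\noindent{\sl Step 5: the Ces\`aro mean.} We bound $\xi_k$ by \eqref{amp} for $1\le k<2n'$. For $2n'\le k<n$, we write $\xi_k=y_k-\gamma_{k+1}P_k$ and use \eqref{lock}. By periodicity, the sums of $P_k-\bar P$ over time intervals are at most $2\ell P^*$ in modulus. By Abel summation, replacing $P_k$ by $\bar P$ thus costs at most $2\ell P^*\gamma_{n'}\le KP^*(n')^{1-\beta}$. On $\Omega_j$, we obtain
$$
\big|n\bar\xi_n+n\bar\gamma_n\bar P\big|\le K\big(P^*(n')^{1-\beta}+P^*\log n+D_0n^{1-\beta}\big)=o_\PP\big(n\bar\gamma_n\sqrt M\big).
$$
Set $\sigma_j:=\bar\gamma_n\sqrt M/4$. By \eqref{P},
$$
\frac{\bar\xi_n}{\sigma_j}=-\frac1{\sqrt M}\sum_{i=1}^M\epsilon_i+o_\PP(1),
$$
which converges in distribution to $\mathcal N(0,1)$. Finally, $\sigma_j\asymp1/(\ell\sqrt r)\asymp n^{-\beta/(2-s)}(\log n)^{-1/2}$.
\end{proof}

\noindent{\bf Remarks:} $\bullet$ Take $s=\frac12$ and $\beta=0.6$. With independent innovations, $\bar\xi_n$ is asymptotically normal at the rate $\sqrt n$. With scrambled Sobol' points, its error along $(n_j)$ is of order $n^{-0.4}(\log n)^{-1/2}$.

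\noindent$\bullet$ The failure comes from the order in which the points are used. By Step 5 of the proof of Theorem \ref{var}, sorting the same points gives an error $O(n^{-s+\varepsilon})$ $a.s.$

\section{An extension and some examples}

\subsection{Extension to importance sampling}

In one variant of the final procedure of \cite{BFP}, the importance sampling parameter is frozen after a first phase. The loss $\varphi(U)$ is then simulated under a new distribution, and comes with a likelihood ratio $w(U)\ge0$ of mean $1$. The distribution function of interest is given by $1-F(x)=\E[w(U)\one_{\{\varphi(U)>x\}}]$. Up to a constant factor in the step, the VaR recursion is $z_k=z_{k-1}-\gamma_kG_k(z_{k-1})$, where now
$$
G_k(x):=1-\alpha-w(U_k)\one_{\{\varphi(U_k)>\xi^*+x\}}.
$$

\begin{prop}
Assume (A1), (A2) and $w\in L^p$ for all $p<\infty$. Assume that $(R_s)$ holds for the function $w\one_{\{\varphi>\xi^*\}}$. Then \eqref{bah} and assertions (a) and (b) of Theorem \ref{var} hold for this recursion.
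\end{prop}

\begin{proof}[\bf Proof.]
The proof of these assertions uses only the monotonicity of the $G_k$, (A2), \eqref{int} and Proposition \ref{disc}. So it is enough to check that proposition. The bound on $\sum_{k\in I}G_k(0)$ follows from \eqref{int} as before. For a real interval $J$, let $g=w\one_{\{\varphi\in J\}}$ and $\mu=\int g$. By Markov's inequality,
$$
\|g\|_2^2\le n^{2/p}\mu+\int w^2\one_{\{w>n^{2/p}\}}\le n^{2/p}\mu+\frac Kn,\qquad\|g\|_p\le K.
$$
Thus \eqref{int} gives \eqref{strip} with $g(U_k)$ in place of $\one_{\{L_k\in J\}}$. The reduction to finitely many $J$ is unchanged, because $w\ge0$.
\end{proof}

The moment condition holds for every fixed translation of a Gaussian vector. In that case, with $\beta>3/4$, scrambled innovations improve on the rate $n^{-1/2}$ for every loss satisfying (A2).

\subsection{Examples}

We assume that $d\ge2$ and that (A2) holds.

\begin{example}[Option portfolios]
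Suppose that every line parallel to an axis meets $\{\varphi\le\xi^*\}$ in at most $\nu$ intervals. For the indicator $g$ of this set,
$$
\|g-E_\br g\|_2\le\sum_{i=1}^d\|g-E^i_{r_i}g\|_2\le\sum_{i=1}^d(2\nu b^{-r_i})^{1/2}.
$$
Taking all $r_i\ge\lfloor m/d\rfloor$ gives $(R_s)$ with $s=\frac12+\frac1{2d}$.

The hypothesis is preserved by increasing transformations of the coordinates, such as the inversion of the Gaussian distribution function. So it holds for convex, concave or coordinatewise monotone functions of independent factors. It also holds for finite portfolios of calls, puts and spread options on log-normal prices, such as the Gaussian examples of \cite{BFP}. Along an axis, such a loss is piecewise a sum of exponentials, with bounded numbers of pieces and of terms.
\end{example}

\begin{example}[Lipschitz losses]
Let $\varphi$ be Lipschitz on $[0,1)^d$. The boxes of diameter $\delta$ which meet both $\{\varphi\le\xi^*\}$ and its complement lie in $\{|\varphi-\xi^*|\le K\delta\}$. This set has measure $O(\delta)$ by (A2), so again $s=\frac12+\frac1{2d}$. Moreover, $e_m(v(\xi^*,\varphi))\le Kb^{-m/d}$. By Theorems \ref{ros} and \ref{cvar}, for $n=b^m$,
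$$
\|\widetilde C_n-C^*\|_2=O\big(n^{-\frac12-\frac1d}\big)\qquad\mbox{as soon as}\qquad\beta>\frac{d+2}{2d+2}.
$$
The uncorrected estimate $C_n$ attains this rate only if $\beta\ge\frac12+\frac1d$, which (A1) excludes when $d=2$.
\end{example}

Table 1 lists the exponents given by Theorem \ref{var} in these examples. The last column holds up to a factor $n^\varepsilon$. It shows that the exponent $\beta=3/4$ already gains a power of $n$ over Monte Carlo for such losses.

\begin{table}[ht]
\caption{Proved error bounds for $\bar\xi_n$ when $s=\frac12+\frac1{2d}$}
\centering
\begin{tabular}{c c c c}
\hline\hline
$d$ & threshold $s(2-s)$ & error for $\beta>s(2-s)$ & error for $\beta=3/4$\\[0.5ex]
\hline
$2$ & $15/16$ & $n^{-3/4}$ & $n^{-3/5}$\\
$3$ & $8/9$ & $n^{-2/3}$ & $n^{-9/16}$\\
$5$ & $21/25$ & $n^{-3/5}$ & $n^{-15/28}$\\[0.5ex]
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

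With independent innovations, averaging makes the exponent of the step irrelevant to first order. With scrambled innovations this is no longer true. The averaged VaR procedure beats Monte Carlo for every loss satisfying (A2) when $\beta>3/4$, and it can lose a power of $n$ when $\beta<3/4$. Above the threshold $s(2-s)$, it agrees with the sorted quantile up to $o(n^{-s})$, without storing the sample. For the losses of Section 5.2, any $\beta\in(15/16,1)$ achieves this in all dimensions $d\ge2$.

Three questions are left open. At $\beta=s(2-s)$, we obtain the rate $n^{-s}$ only up to a factor $n^\varepsilon$. The threshold is sharp over the class $(R_s)$, but for the smaller classes of Section 5.2 we have only shown that it is sufficient. Finally, we have not treated importance sampling parameters which are updated with the same scrambled sequence.

\end{document}
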